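# The Price of Ambiguous Correspondences in Transferable Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A cross-domain recommender learns how to transfer from correspondences, which link target observations to source observations. The existing analysis assumes one correct link per observation, whereas a practical matching rule may return many links, most of them wrong. We determine the optimal regret when each pull returns about $k$ random decoys and, with probability $\alpha$, the true link. The answer depends on computation. For unrestricted policies we find the minimax regret up to logarithms. For polynomial-time policies we give a gated elimination algorithm with a larger regret. Under the Learning with Errors (LWE) assumption we prove it nearly optimal, except when a single observation nearly identifies the true link. With accurate links and $p$ target features, efficient transfer has a cold-start cost of about $p(k/\alpha^2)^{1/3}$. In one regime the true link is always present, rewards alone and links alone each cost an efficient policy $pk$, the two together cost $pk^{1/3}$, and unlimited computation brings the cost down to $p$.

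## Introduction

A newly launched recommender must explore, and exploration costs reward. Liu et al. (2018) proposed the transferable contextual bandit (TCB) to reduce this cost with the help of a mature source domain that uses different features. An unknown matrix $U$ translates target contexts into source contexts, where the reward function is well understood. TCB learns $U$ from links between observations in the two domains. Its central thesis is that exploration and transfer strengthen each other.

The analysis of TCB leaves this thesis open. Its regret bound has the same order as that of a policy without transfer. The bound also needs one true link for every target observation, which the authors acknowledge is hard to ensure. Their real-data experiments link observations that share a user and a feedback value. Their synthetic experiments show that regret eventually rises as the links get denser. False links do harm the TCB objective: with $k$ centered decoys, its correspondence term is minimized in expectation by $\frac{\alpha}{\alpha+k}U$.

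We ask how much can be transferred through such links, and how much of it can be transferred efficiently. A rough calculation suggests the answer when the true link is present and precise. After $n$ observations per target dimension, rewards predict the value of an action to within $n^{-1/2}$. A window of that width contains $k/\sqrt n$ decoys. Averaging them out takes about that many observations per dimension. Links therefore take over from rewards at $n\approx k^{2/3}$, after a regret of $k^{1/3}$ per dimension.

We make three contributions.

1. We give an efficient policy, the Gated Transfer Bandit (GTB), which achieves this regret for arbitrary oblivious contexts and vector-valued translations.
2. We prove that an efficient policy with polynomially smaller regret would break LWE. The proof covers cases in which every observation has its true link.
3. We determine the minimax regret without computational limits. It can be smaller by nearly the whole factor $k^{1/3}$.

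## Related Work

Regret guarantees for transfer usually assume that the source data share the target's feature space (Cai, Cai, and Li 2022; Chandak et al. 2026). Zheng, Huang, and Zhao (2026) treat heterogeneous features in offline regression. Regression with a hidden matching of inputs to labels is studied by Hsu, Shi, and Sun (2017), Lufkin, Wu, and Xu (2024), and Chen et al. (2026).

The closest computational result is due to Diakonikolas et al. (2025). They consider scalar regression with Gaussian covariates and a fraction $\alpha$ of clean responses. Using lattice-valued contamination, they prove a statistical query lower bound of $\tilde\Omega(\sqrt p/\alpha^2)$, against an upper bound of $\tilde O(p/\alpha^2)$. Our model and contexts differ, so the results are not directly comparable. Our lower bound holds against all polynomial-time policies, uses uniform decoys, and nearly matches our algorithm in the dimension as well.

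We borrow several tools:

- Poisson clutter and gating come from target tracking (Bar-Shalom and Tse 1975).
- Layered sampling is due to Auer (2002) and Chu et al. (2011). Xue et al. (2020) combined it with medians.
- Our unrestricted policy uses the classical diffuse prior for location problems and an information budget in the spirit of Russo and Van Roy (2016).
- The view that a coarse estimate can only exploit a smoothed likelihood appears in Gupta et al. (2022).
- Real-valued versions of LWE come from Bruna et al. (2021) and Gupte, Vafa, and Vaikuntanathan (2022). Diakonikolas et al. (2022) randomized the period in a reduction for halfspaces.

Our reduction hides a fresh random lattice basis in each step. The wrong solutions of an LWE equation then pass for decoys.

## Methods

We first fix the model, then describe how GTB exploits and explores, and finally state the regret bounds.

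Let $p$ and $d$ be the target and source dimensions, and $T$ the horizon. Constants in $\lesssim$ depend only on $d$. The notation $\tilde O$ also hides polynomials in $\log(2pKT/\sigma)$, with $K$ and $\sigma$ defined below.

The unknown translation $U\in\mathbb R^{p\times d}$ has columns of norm at most $\sqrt p$. Write $u(x)=U^\top x$. The source data are abundant, so the source reward parameter is known, and we choose coordinates in which it is $e_1$. A remark in the supplement allows it to be estimated.

The action sets $\mathcal A_1,\dots,\mathcal A_T$ are fixed in advance and revealed one at a time. Each has at most $K$ contexts, satisfying $\|x\|_2\le1$ and $\|u(x)\|_\infty\le1$. Pulling $x$ returns a reward $r\sim\mathcal N(u_1(x),1)$ and an unordered list $Z\subset\mathbb R^d$ of linked source contexts. The list contains:

- with probability $\alpha\in(0,1]$, the **true link** $u(x)+\eta$, where $\eta\sim g$ has mean zero and $\|\eta\|_\infty\le\sigma\in(0,1]$;
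- a Poisson number, with mean $k\ge1$, of **decoys** drawn from a source density $f\le1$.

All draws are independent. The policy knows $T,k,\alpha,\sigma,f,g$. Its regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}u_1(x)-u_1(x_t)\Big).$$
The results are expressed through
$$\lambda=\frac k{\alpha^2},\qquad h=\frac1\alpha+\lambda\sigma^d,\qquad H=\lambda^{2/3}+\lambda\sigma,$$
$$\Phi(n)=\min\big\{T,\ \sqrt{pT},\ p\sqrt n+\sigma\sqrt{hpT}\big\}.$$
Note that $1\le h\le H$. In $\Phi(n)$, the argument $n$ is the length of the cold start per target dimension.

### Exploitation in GTB

An estimate $\hat u$ of $u(x)$ is *accurate at tolerance* $(\varepsilon,\delta)$ if it errs by at most $\varepsilon$ in the first coordinate and at most $\delta$ in each of the others. The zero estimate has tolerance $(1,1)$. GTB refines it through a sequence of *layers*, each made of $m$ independent *folds*.

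A regression fold stores pairs $(x_i,Y_i)$ and sets $V=\gamma I+\sum_ix_ix_i^\top$, with $\gamma=\sigma^2/(4pT^2)$. Its estimate at $x$ is $\sum_i(x^\top V^{-1}x_i)Y_i$. It *covers* $x$ if
$$x^\top V^{-1}x\le1/n,\qquad n=3(1+v/\tau^2).\tag{1}$$
Here $\tau$ is the new tolerance of the coordinates being refined, and $v$ bounds the variance of the response in those coordinates.

A **reward layer** halves $\varepsilon$, using the response $Y=re_1$ and $v=1$.

A **gate layer** either halves $\varepsilon$ or replaces $\delta$ by $\max(\delta/2,\sigma)$. Let $c$ be the previous estimate of $u(x)$, with tolerance $(\varepsilon',\delta')$. The gate $G$ is the box centered at $c$ with half-widths $w_1=\varepsilon'+\sigma$ and $w_j=\delta'+\sigma$ for $j\ge2$. The fold samples its own list $Z'$ of pure decoys and stores
$$Y=c+\frac1\alpha\Big(\sum_{z\in Z\cap G}(z-c)-\sum_{z\in Z'\cap G}(z-c)\Big).\tag{2}$$
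It uses $v=w_j^2(1/\alpha+2\lambda|G|)$, where $|G|$ is the volume of the gate. GTB never has to decide which link is the true one.

### Exploration in GTB

The layers come in three stages. Let $\varepsilon_*$ be the power of two in $[H^{-1/2},2H^{-1/2})$.

- **Stage I.** Reward layers bring $\varepsilon$ down to $\varepsilon_*$.
- **Stage II.** If $d\ge2$, gate layers bring $\delta$ down to $\sigma$.
- **Stage III.** Gate layers halve $\varepsilon$ until $\varepsilon\le1/T$.

Stage II learns coordinates of the translation that do not affect the reward. They serve to exclude decoys. If $\Phi(H)=\min\{T,\sqrt{pT}\}$, GTB instead uses reward layers alone, until $\varepsilon\le1/T$. With $N$ layers in total, it takes an odd $m\ge18\log(dKNT^2)$ of that order.

**Algorithm 1 (GTB), step $t$.**

1. Set $\mathcal B=\mathcal A_t$ and $\hat u\equiv0$.
2. For each layer in order, with tolerance $(\varepsilon,\delta)$:
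   - If some fold fails to cover some $x\in\mathcal B$, take the first such pair. Pull $x$, store the result in that fold only, and end the step.
   - Otherwise, for each $x\in\mathcal B$, replace the refined coordinates of $\hat u(x)$ by the medians of the fold estimates. Delete every $x$ with $\hat u_1(x)<\max_{\mathcal B}\hat u_1-2\varepsilon$.
3. Pull any $x\in\mathcal B$ and discard the feedback.

GTB needs only ridge regression and samples from $f$, so it runs in polynomial time. It does not use $g$.

Our unrestricted policy replaces Stage II by one **search layer**, which reaches tolerance $(\rho,\rho)$ with $\rho=6\sqrt d\,\sigma$. It samples from an exact posterior and is defined in the supplement.

### Regret Analysis

Lemma 1 bounds the exploration done by each layer.

**Lemma 1.** *With probability at least $1-1/T$, every estimate of every layer is accurate. A layer with new tolerance $(\varepsilon,\delta)$ stores $\tilde O(p\bar n)$ steps, where:*

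| Layer | $\bar n$ |
|---|---|
| reward | $\varepsilon^{-2}$ |
| gate, reducing $\delta$ | $1/\alpha+\lambda(\varepsilon+\sigma)\delta^{d-1}$ |
| gate, halving $\varepsilon$ | $\big(1/\alpha+\lambda(\varepsilon+\sigma)\delta^{d-1}\big)(1+\sigma^2/\varepsilon^2)$ |
| search | $h$ |

**Theorem 1 (efficient transfer).** *GTB has regret $\tilde O(\Phi(H))$.*

**Theorem 2 (unrestricted transfer).** *Some policy has regret $\tilde O(\Phi(h))$. Conversely, for all parameter values there are $f,g$ such that every policy has regret $\gtrsim\Phi(h)$ on some instance with $K=2$.*

The next theorem shows that the gap between $h$ and $H$ is computational. An LWE sample in dimension $q$ is $(a,\langle a,s\rangle+e\bmod Q)$, with $a$ uniform on $\mathbb Z_Q^q$. The errors $e$ and the entries of the common secret $s$ are independent $\mathcal N(0,q)$ variables rounded to integers.

**Assumption (LWE).** *For every constant $c\ge3$ and primes $Q\in[q^c,2q^c]$, no polynomial-size circuit family distinguishes LWE samples from uniform ones with constant advantage for infinitely many $q$.*

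This is standard LWE with polynomial modulus. It follows from the worst-case hardness of approximating lattice problems within polynomial factors for quantum circuits (Regev 2009; Applebaum et al. 2009).

**Theorem 3 (optimality of GTB).** *Assume LWE, and fix $d$, $C_0$ and $\kappa>0$. For every polynomial-time policy and all large $p$, the following holds. If $T,k,1/\alpha,1/\sigma\le p^{C_0}$ and $h\ge p^\kappa$, then some instance with $K=2$ forces*
$$R(T)\ge p^{-\kappa}\,\Phi(H).$$

The condition on $h$ holds if $\alpha\le p^{-\kappa}$, however small $\sigma$ is within the stated range. It also holds with $\alpha=1$ if $k\sigma^d\ge p^\kappa$.

**Corollary 1 (links alone).** *For polynomial-time policies that ignore the target rewards, the upper bound of Theorem 1 and the lower bound of Theorem 3 hold with $\Phi(H)$ replaced by $\min\{T,\ p\lambda+\sigma\sqrt{hpT}\}$.*

All proofs are in the supplement. The two rates share the long-run term $\sigma\sqrt{hpT}$, so computation affects only the cold start. For small $\sigma$, the efficient cold start costs $p(k/\alpha^2)^{1/3}$. A looser matching rule therefore lowers this cost exactly as long as its recall $\alpha$ grows faster than $\sqrt k$.

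## Comparison with Baselines

The table compares the best regret in four classes of policies. The example takes $d=1$, $\alpha=1$, $k=p^b$, $\sigma=p^\kappa/k$ and $T=pk^2$, with $0<\kappa<2b/3$. It omits factors $p^{O(\kappa)}$.

| Feedback and computation | Optimal regret | Example |
|---|---|---|
| Rewards, unrestricted | $\min\{T,\sqrt{pT}\}$ | $pk$ |
| Links, polynomial time | $\min\{T,p\lambda+\sigma\sqrt{hpT}\}$ | $pk$ |
| Both, polynomial time | $\Phi(H)$ | $pk^{1/3}$ |
| Both, unrestricted | $\Phi(h)$ | $p$ |

Under LWE, this proves a precise form of the thesis of Liu et al. (2018). Using both kinds of feedback is polynomially better than every efficient use of either one.

## Conclusions

We have characterized transfer through ambiguous correspondences, with and without a limit on computation. Three restrictions remain. Theorem 3 does not cover $h=p^{o(1)}$, where links are nearly always present and very precise. The source dimension is treated as a constant. The decoys are fresh and independent of the action. Some assumption of this last kind is necessary: in the instance used for Theorem 2, one adversarial decoy drawn from the mirror image of the true link's law makes the lists useless.

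## References

Applebaum, B.; Cash, D.; Peikert, C.; and Sahai, A. 2009. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. In *CRYPTO*.

Auer, P. 2002. Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.

Bar-Shalom, Y., and Tse, E. 1975. Tracking in a cluttered environment with probabilistic data association. *Automatica* 11.

Bruna, J.; Regev, O.; Song, M. J.; and Tang, Y. 2021. Continuous LWE. In *STOC*.

Cai, C.; Cai, T. T.; and Li, H. 2022. Transfer learning for contextual multi-armed bandits. arXiv:2211.12612.

Chandak, K.; Tkachuk, V.; Tan, X.; and Szepesvári, C. 2026. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990.

Chen, A.; Gentile, C.; Kaplan, H.; and Koren, T. 2026. Supervised learning with hidden correspondences. arXiv:2612.02241.

Chu, W.; Li, L.; Reyzin, L.; and Schapire, R. E. 2011. Contextual bandits with linear payoff functions. In *AISTATS*.

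Diakonikolas, I.; Kane, D. M.; Manurangsi, P.; and Ren, L. 2022. Cryptographic hardness of learning halfspaces with Massart noise. In *NeurIPS*.

Diakonikolas, I.; Gao, C.; Kane, D. M.; Lafferty, J.; and Pensia, A. 2025. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665.

Gupta, S.; Lee, J. C. H.; Price, E.; and Valiant, P. 2022. Finite-sample maximum likelihood estimation of location. In *NeurIPS*.

Gupte, A.; Vafa, N.; and Vaikuntanathan, V. 2022. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. In *FOCS*.

Hsu, D.; Shi, K.; and Sun, X. 2017. Linear regression without correspondence. arXiv:1705.07048.

Last, G., and Penrose, M. D. 2011. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Relat. Fields* 150.

Liu, B.; Wei, Y.; Zhang, Y.; Yan, Z.; and Yang, Q. 2018. Transferable contextual bandit for cross-domain recommendation. In *AAAI*.

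Lufkin, L.; Wu, Y.; and Xu, J. 2024. Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693.

Regev, O. 2009. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56.

Russo, D., and Van Roy, B. 2016. An information-theoretic analysis of Thompson sampling. *JMLR* 17.

Xue, B.; Wang, G.; Wang, Y.; and Zhang, L. 2020. Nearly optimal regret for stochastic linear bandits with heavy-tailed payoffs. In *IJCAI*.

Zheng, Z.; Huang, R.; and Zhao, J. 2026. Transfer learning with heterogeneous feature spaces in linear regression. arXiv:2609.08526.

## Supplementary Material

Write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use $\mathrm{TV}\le\mathrm{Hel}$ and $\mathrm{Hel}^2\le\mathrm{KL}\le\chi^2$. We also use that $\mathrm{Hel}$ is a metric, and that $\mathrm{Hel}^2$ is jointly convex and subadditive over products.

### A. Proof of Lemma 1

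**Independence.** Give each triple (layer, fold, step) its own independent copy of the feedback noise and the policy's coins. This does not change the law of the interaction.

Fix a layer and condition on the randomness of all earlier layers. Earlier layers never see data stored in later ones. The conditioning therefore determines which steps reach our layer, with which sets $\mathcal B$ and which estimates. Coverage depends only on stored contexts, so it also determines which contexts each fold stores. The folds are thus independent experiments with fixed designs.

Suppose that all estimates of the earlier layers are accurate, an event determined by the conditioning. We show below that, at a covered context, a fold misses its tolerance in a given coordinate with probability at most $1/3$. By Hoeffding's inequality, the median misses with probability at most $e^{-m/18}$. A union bound over layers, steps, contexts and coordinates then proves the first claim.

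**Regression folds.** In a gate layer, accuracy of $c$ ensures that the true link lies in $G$ whenever it is present. Its contribution to coordinate $j$ of the bracket in (2) has mean $\alpha(u_j(x)-c_j)$ and second moment at most $\alpha w_j^2$. The two decoy sums have equal means, and each has variance
$$k\int_G(z_j-c_j)^2f(z)\,dz\le k|G|w_j^2.$$
Hence $Y_j$ has mean $u_j(x)$ and variance at most $v$. The same holds for $j=1$ in a reward layer.

Let $a_i=x^\top V^{-1}x_i$ and let $U_j$ be column $j$ of $U$. The error of the fold is
$$\sum_ia_i\big(Y_{ij}-u_j(x_i)\big)-\gamma x^\top V^{-1}U_j.$$
If $x$ is covered, then $\sum_ia_i^2\le1/n$ and the square of the last term is at most $\gamma p/n$. Every tolerance is at least $\sigma/(2T)$, so $\gamma p\le\tau^2$. The mean squared error is therefore at most $(v+\tau^2)/n=\tau^2/3$, and Markov's inequality gives the bound $1/3$.

Each stored context multiplies $\det V$ by more than $1+1/n$. Since $\gamma^p\le\det V\le(\gamma+T)^p$, a fold stores at most $2np\log(1+T/\gamma)$ steps. The first three rows of the table follow from (1), using $w_1\le2(\varepsilon+\sigma)$ and $w_j\le3\delta$ for $j\ge2$.

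**Search folds.** A search fold first draws $U_0\in\mathbb R^{p\times d}$ with independent $\mathcal N(0,36dp)$ entries. When it stores $(x,Z)$, it transforms the list in three ways:

1. It adds a Poisson process of intensity $k(1-f)$ on $\mathbb R^d$.
2. It moves every point by an independent $\sigma\zeta$, with $\zeta\sim\mathcal N(0,I_d)$.
3. It shifts all points by $U_0^\top x$.

The result has law $P_y$ with $y=(U+U_0)^\top x$. Here $P_y$ consists of a homogeneous Poisson process of intensity $k$ and, with probability $\alpha$, the point $y+\eta+\sigma\zeta$.

Consider a *reference experiment* on the stored contexts $x_i$. A matrix $\Theta$ is drawn from the law of $U_0$, the lists are drawn from $P_{\Theta^\top x_i}$, and $\Theta'$ is drawn from the posterior. The fold covers $x$ if, in this experiment,
$$\Pr\big(\|(\Theta'-\Theta)^\top x\|_\infty>\rho\big)\le1/4.$$
This rule depends only on the stored contexts. The fold estimates $u(x)$ by $(\Theta'-U_0)^\top x$, with $\Theta'$ drawn from the reference posterior given its actual lists.

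The actual experiment differs from the reference only in that $\Theta=U+U_0$ has mean $U$. By Pinsker's inequality the total variation distance is at most $\|U\|_F/(12\sqrt{dp})\le1/12$. The error probability at a covered context is thus at most $1/3$.

It remains to count stored steps. Let $\|y-y'\|_\infty>\rho$, and let $S$ count the points in the cube of side $\rho$ centered at $y$. We have $\|\eta+\sigma\zeta\|_\infty\le\rho/2$ with probability at least $3/4$. Hence the means of $S$ under $P_y$ and $P_{y'}$ differ by at least $\alpha/2$. Under both laws, $\mathbb E(S-k\rho^d)^2\le k\rho^d+\alpha$. Applying Cauchy–Schwarz to $\int(S-k\rho^d)(dP_y-dP_{y'})$ gives
$$\mathrm{Hel}^2(P_y,P_{y'})\ge\frac{\alpha^2}{16(\alpha+k\rho^d)}\gtrsim\frac1h.$$

Suppose the fold stores an uncovered $x$. In the reference experiment, let $y=\Theta^\top x$ and $y'=\Theta'^\top x$, and let $\bar P$ be the predictive law of the new list. The mutual information between $\Theta$ and the lists increases by
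$$\mathbb E\,\mathrm{KL}(P_y\|\bar P)\ge\mathbb E\,\mathrm{Hel}^2(P_y,\bar P)\ge\tfrac14\mathbb E\,\mathrm{Hel}^2(P_y,P_{y'})\gtrsim1/h.$$
Each list is a randomized function of $\Theta^\top x_i+\sigma\zeta_i$. By data processing, the total information is at most $\frac{dp}2\log(1+36dpT/\sigma^2)$. So the fold stores $\tilde O(ph)$ steps. ∎

### B. The upper bounds

The failure event of Lemma 1 costs at most $2$. Outside it, the best action is never deleted, and every survivor of a layer with first tolerance $\varepsilon'$ has gap at most $4\varepsilon'$. Steps that pass all layers cost at most $4$ in total. A reward or gate layer costs $\tilde O(\varepsilon\min\{T,p\bar n\})$, and there are logarithmically many layers.

Reward layers alone cost $\tilde O(\sqrt{pT})$, because $\min\{\varepsilon T,p/\varepsilon\}\le\sqrt{pT}$. Regret never exceeds $2T$. This settles the cases in which $\Phi$ equals one of its first two terms.

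**Theorem 1.** Stage I costs $\tilde O(p/\varepsilon_*)=\tilde O(p\sqrt H)$. Since $\lambda\varepsilon_*\le2\lambda^{2/3}$, we have $1/\alpha+\lambda(\varepsilon_*+\sigma)\lesssim H$. So $\bar n\lesssim H$ throughout Stage II, and in Stage III while $\varepsilon\ge\sigma$. Each such layer costs $\tilde O(\varepsilon_*pH)=\tilde O(p\sqrt H)$.

In the remaining layers, $\bar n\lesssim h\sigma^2/\varepsilon^2$. Up to logarithms, each costs
$$\min\{\varepsilon T,\ ph\sigma^2/\varepsilon\}\le\sigma\sqrt{hpT}.\tag{3}$$

**Theorem 2.** If $\rho\sqrt h\ge1$, then $\Phi(h)\gtrsim\min\{T,\sqrt{pT}\}$ and reward layers suffice. Otherwise, run Stage I down to the power of two in $[h^{-1/2},2h^{-1/2})$, then the search layer, then Stage III. The first two parts cost $\tilde O(p\sqrt h)$. In Stage III we have $\varepsilon\le\delta=\rho\lesssim\sigma$, so (3) applies.

**Corollary 1.** Take $\varepsilon_*=1$, so that no reward is used. The layers not covered by (3) have $\bar n\lesssim\lambda$. ∎

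### C. The statistical lower bound

All lower bounds use $f$ uniform on $[-2,2]^d$ and
$$g(z)=\prod_{j=1}^d\sigma^{-1}\cos^2\Big(\frac{\pi z_j}{2\sigma}\Big)\mathbf 1\{|z_j|\le\sigma\}.$$
The decoys form a Poisson process $\Pi$ of constant intensity $\nu=k4^{-d}$ on the cube. Write $g_a=g(\cdot-a)$. Since $\|\partial_j\sqrt g\|_2=\pi/(2\sigma)$,
$$\mathrm{Hel}(g_a,g_b)\le\pi\|a-b\|_1/(2\sigma).\tag{4}$$
Both densities are symmetric, so feedback for $-x$ can be generated by negating feedback for $x$.

**Lemma 2.** *For $a,b\in[-1,1]^d$, the list laws with $u(x)=a$ and $u(x)=b$ have squared Hellinger distance $\lesssim\mathrm{Hel}^2(g_a,g_b)/h$.*

*Proof.* Put $\beta=\mathrm{Hel}^2(g_a,g_b)$. With respect to the law of $\Pi$, the list has density
$$\Lambda_a=1-\alpha+\frac\alpha\nu\sum_{z\in\Pi}g_a(z).$$
The Euclidean triangle inequality gives
$$(\sqrt{\Lambda_a}-\sqrt{\Lambda_b})^2\le S:=\frac\alpha\nu\sum_{z\in\Pi}\big(\sqrt{g_a(z)}-\sqrt{g_b(z)}\big)^2.$$
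Since $\mathbb ES=\alpha\beta$, the squared distance is at most $\alpha\beta$.

For a second bound, split on the value of $\Lambda_a$. The event $\Lambda_a\ge1/2$ contributes at most
$$2\,\mathbb E(\Lambda_a-\Lambda_b)^2=\frac{2\alpha^2}\nu\int(g_a-g_b)^2\le\frac{8\alpha^2\beta}{\nu\sigma^d}.$$
On the complement, use the Mecke formula $\mathbb E\sum_{z\in\Pi}F(z,\Pi)=\nu\int\mathbb EF(z,\Pi\cup\{z\})\,dz$. Adding a point cannot decrease $\Lambda_a$, so
$$\mathbb E\big[S\,\mathbf 1\{\Lambda_a<\tfrac12\}\big]\le\alpha\beta\Pr(\Lambda_a<\tfrac12)\le4\beta\operatorname{Var}\Lambda_a\le\frac{4\alpha^2\beta}{\nu\sigma^d}.$$
The squared distance is therefore $\lesssim\beta\min\{\alpha,1/(\lambda\sigma^d)\}\le2\beta/h$. ∎

Fix $\varepsilon\in(0,1]$. Split the horizon into $B=\min(p,T)$ blocks of $\lfloor T/B\rfloor$ steps. Leftover steps offer only the zero context. Block $i$ offers $\{e_i,-e_i\}\subset\mathbb R^p$, and $u(e_i)=(\omega_i\varepsilon,0,\dots,0)$ for independent uniform signs $\omega_i$.

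By Lemma 2 and (4), one observation separates the two signs by squared Hellinger distance at most
$$\psi(\varepsilon)=C\Big(\varepsilon^2+\frac{\min\{1,\varepsilon^2/\sigma^2\}}h\Big).$$
The two terms come from the reward and the list. The $j$th pull of a block is wrong with probability at least $1/4$ whenever $(j-1)\psi(\varepsilon)\le1/4$. Hence some choice of signs forces
$$R(T)\gtrsim\varepsilon\min\{T,\ p/\psi(\varepsilon)\}.\tag{5}$$

If $T\le ph$, take $\varepsilon=\min\{1,\sqrt{p/T}\}$. Then $\psi\lesssim\varepsilon^2$, and (5) gives $\min\{T,\sqrt{pT}\}$.

If $T>ph$, the choice $\varepsilon=h^{-1/2}$ gives $p\sqrt h$. The choice $\varepsilon=\min\{1,\sigma\sqrt h\}\sqrt{p/T}$ gives $\min\{\sqrt{pT},\sigma\sqrt{hpT}\}$. This completes Theorem 2. ∎

For a policy that ignores the lists, drop the second term of $\psi$ to get $\min\{T,\sqrt{pT}\}$. For one that ignores the rewards, drop the first term. The choices $\varepsilon=1$ and $\varepsilon=\min\{1,\sigma\sqrt{hp/T}\}$ then give
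$$R(T)\gtrsim\min\{T,\ p+\sigma\sqrt{hpT}\}.\tag{6}$$

### D. The computational lower bound

We first bound how visible extra points are among the decoys.

**Lemma 3.** *Let $\xi$ be a point process on $[-2,2]^d$, independent of $\Pi$, with boundedly many points and factorial moment densities $m_1,m_2,\dots$. Then*
$$\chi^2(\Pi\cup\xi\,\|\,\Pi)\le\sum_{\ell\ge1}\frac1{\ell!\,\nu^\ell}\int m_\ell^2.$$

*Proof.* For bounded $F$, put $\nabla_zF(\Pi)=F(\Pi\cup\{z\})-F(\Pi)$ and $F_\ell(z_1,\dots,z_\ell)=\mathbb E\,\nabla_{z_1}\cdots\nabla_{z_\ell}F(\Pi)$. Theorem 1.1 of Last and Penrose (2011) states that
$$\operatorname{Var}F(\Pi)=\sum_{\ell\ge1}\frac{\nu^\ell}{\ell!}\int F_\ell^2.$$
Expanding $F(\Pi\cup\xi)=\prod_{z\in\xi}(1+\nabla_z)F(\Pi)$ gives
$$\mathbb EF(\Pi\cup\xi)-\mathbb EF(\Pi)=\sum_{\ell\ge1}\frac1{\ell!}\int F_\ell\,m_\ell.$$
The $\chi^2$ divergence is the supremum over $F$ of the square of this difference divided by $\operatorname{Var}F(\Pi)$. Cauchy–Schwarz finishes the proof. ∎

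**The hard block.** Let $q$ be large, and put
$$M=q^2,\qquad W=6dq,\qquad L=7MW,\qquad J=\{-L,\dots,L\}^d.$$
Below, $\mathrm{poly}(q)$ denotes a polynomial that depends only on $d$. In particular it does not depend on the modulus $Q$. For $\varepsilon\in(0,1]$, let $\Delta=\operatorname{diag}(\varepsilon,1,\dots,1)/(12M)$.

A block uses $qd+1$ target coordinates. Its parameters are a sign $\omega$ and a vector $s\in\mathbb Z^q$ with $\|s\|_1\le M$. Each step draws $X$ uniformly from $[-1,1]^{q\times d}$ and offers $\{x,-x\}$, where
$$x=\frac{(1,\operatorname{vec}X)}{\sqrt{qd+1}},\qquad u(x)=\Delta w,\qquad w=X^\top s+2M\omega e_1.$$
The map $u$ is linear, and its columns have norm at most $\sqrt{qd+1}$. Also $\|w\|_\infty\le3M$ and $\omega w_1\ge M$. So the best action is $\omega x$, and a mistake costs at least $\varepsilon/6$.

**Lemma 4.** *Suppose that $\alpha|J|\le1$ or $\lambda\sigma^d\ge4^d|J|^2$. There is an efficient simulator that turns $\omega$ and fresh samples into a triple $(x,r,Z)$, with the following properties.*

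*(i) If the samples are uniform, the law of the output does not depend on $\omega$.*

*(ii) If they are LWE samples with secret $s$, where $\|s\|_1\le M$, compare $n$ runs with $n$ contexts of the block and their true feedback. The total variation distance is at most*
$$\sqrt{n\varepsilon^2+\frac{n\,\mathrm{poly}(q)}{\lambda\max(\varepsilon,\sigma)}}+n\,\mathrm{poly}(q)\Big(\frac1{\sigma Q}+e^{-q/2}\Big).\tag{7}$$
*The term $n\varepsilon^2$ is absent if rewards are omitted.*

*Proof.* The simulator proceeds as follows.

1. Draw a hidden basis $R=(I+E)/W$, where the $d\times d$ matrix $E$ has independent entries uniform on $[-\frac1{2d},\frac1{2d}]$. In the $\ell_\infty$ operator norm, $\|R\|\le3/(2W)$ and $\|R^{-1}\|\le2W$.

2. Take $d$ samples, with entries in $\{0,\dots,Q-1\}$. Add an independent uniform $[0,1)$ variable to every entry and divide by $Q$. Arrange the vectors as the columns of $A\in[0,1)^{q\times d}$ and the labels as $b\in[0,1)^d$.

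3. For each row $A_i$, viewed as a vector in $\mathbb R^d$, let $\mathcal S_i=R(A_i+\mathbb Z^d)\cap[-1,1]^d$. Comparing volumes of lattice cells gives
$$|\mathcal S_i|\le\bar N:=(2+3/W)^d/\det R\le\mathrm{poly}(q).$$
Accept with probability $\prod_i(|\mathcal S_i|/\bar N)$, and then draw row $X_i$ uniformly from $\mathcal S_i$. Otherwise repeat from step 2 with the same $R$. After $q$ failures, output a fixed triple.

4. Let $c=b+2M\omega R^{-1}e_1\bmod1$, taken in $[0,1)^d$. Form the candidates $y_j=\Delta R(c+j)$ for $j\in J$.

5. Select each candidate with probability $\alpha$. Make these events mutually exclusive if $\alpha|J|\le1$, and independent otherwise. Add independent noise from $g$ to each selected candidate, and let $Z$ be their union with a fresh $\Pi$.

6. Output the context $x$ built from $X$, a reward $r\sim\mathcal N(0,1)$, and $Z$.

*Uniform samples.* Here $b$ is uniform on the torus and independent of $(X,R)$. The same then holds for $c$, for either sign. This proves (i).

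*The context hides the basis.* Fix $R$. The matrix $A$ is uniform, so the density of accepting and producing $X$ is the constant
$$(\bar N\det R)^{-q}=(2+3/W)^{-dq}$$
on $[-1,1]^{q\times d}$. The accepted $X$ is therefore exactly uniform and independent of $R$ and $s$. The acceptance probability is $(1+\frac3{2W})^{-dq}\ge3/4$, whatever $R$ is.

For (ii), condition on acceptance within $q$ rounds and on all LWE errors being at most $q$ in absolute value. This costs $\mathrm{poly}(q)e^{-q/2}$ per run and preserves the law of $(X,R)$.

*One candidate is the true value.* We have $b\equiv A^\top s+e'\pmod 1$ with $\|e'\|_\infty\le2M/Q$. Since $s$ is integral, $R^{-1}X^\top s\equiv A^\top s\pmod1$. Hence there is an integer vector $j^*$ with
$$c+j^*=R^{-1}w+e',\qquad\|j^*\|_\infty\le6MW+2\le L.$$
Define
$$\tilde y_j=u(x)+\Delta R(j-j^*)=y_j-\Delta Re'.$$
Then $\|y_j-\tilde y_j\|_\infty\le1/Q$. All these points lie in $[-1,1]^d$, because $\frac3{2W}(L+2)\le12M$. By (4), replacing every $y_j$ by $\tilde y_j$ costs $\mathrm{poly}(q)/(\sigma Q)$ in total variation.

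After this replacement, candidate $j^*$ is exactly a true link. It equals $u(x)+\eta$ and is present with probability $\alpha$, independently of $(X,R,e')$. Condition on $X$, on its presence and on its position. Let $\xi$ be the other selected points. Each wrong candidate is selected with conditional probability at most $2\alpha$, and $R$ still has its original law.

*The wrong candidates pass for decoys.* Fix an integer vector $v\ne0$. The coordinates of $Rv$ are independent, each with density at most $dW$. The coordinates of $\eta$ are independent, each with density at most $1/\sigma$. So $u(x)+\Delta Rv+\eta$ has density at most $(12MdW)^d/\max(\varepsilon,\sigma)$.

Every wrong candidate has this form for some $v$ with $0<\|v\|_\infty\le2L$. Summing over all such $v$ removes the dependence on $j^*$ and gives
$$\sup m_1\le\frac{\alpha\,\mathrm{poly}(q)}{\max(\varepsilon,\sigma)},\qquad\int m_1\le2\alpha|J|.$$

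Under exclusive selection, $m_\ell=0$ for $\ell\ge2$. Under independent selection, put $\mu(z)=\alpha\sum_{j\ne j^*}g(z-\tilde y_j)$. Then $\mu\le\alpha|J|\sigma^{-d}$, $\mathbb E\mu=m_1$, and $m_\ell(z_1,\dots,z_\ell)\le\mathbb E\prod_i\mu(z_i)$. It follows that
$$\sup m_\ell\le(\alpha|J|\sigma^{-d})^{\ell-1}\sup m_1,\qquad\int m_\ell\le(\alpha|J|)^\ell.$$
Therefore
$$\nu^{-\ell}\int m_\ell^2\le\frac{\alpha|J|\sup m_1}\nu\Big(\frac{4^d|J|^2}{\lambda\sigma^d}\Big)^{\ell-1},$$
and the last ratio is at most one by hypothesis.

In both cases, Lemma 3 bounds the conditional $\chi^2$ divergence by $\mathrm{poly}(q)/(\lambda\max(\varepsilon,\sigma))$. By convexity, the same bound holds for the squared Hellinger distance between the laws of $(x,Z)$. Using a reward with mean zero adds at most $\varepsilon^2$. The runs are independent given $s$ and $\omega$, so subadditivity yields (7). ∎

**Proof of Theorem 3.** Let $q=\lfloor p^{\kappa'}\rfloor$, where $\kappa'>0$ is small enough that each $\mathrm{poly}(q)$ factor in this proof is $o(p^\kappa)$. If $\alpha|J|>1$, then
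$$\lambda\sigma^d=h-1/\alpha\ge p^\kappa-|J|\ge4^d|J|^2.$$
So Lemma 4 applies in either case. Take $Q$ to be a prime of a sufficiently large polynomial order in $q$, so that the second term of (7) is $o(1)$ for all $n\le T$.

Put $n_0=\min\{T/p,H\}$, and let $\Gamma=\mathrm{poly}(q)$ be chosen below. If $n_0<\Gamma$, then $\Phi(H)\le\sqrt\Gamma\,\Phi(h)$ and Theorem 2 suffices. Otherwise set
$$\varepsilon=n_0^{-1/2},\qquad n=\lfloor n_0/\Gamma\rfloor.$$

We claim that $n_0\le3\lambda\max(\varepsilon,\sigma)$. This is clear if $n_0\le2\lambda\sigma$. If not, $n_0\le H$ forces $n_0\le2\lambda^{2/3}$, whence $n_0^{3/2}\le3\lambda$. For a suitable $\Gamma$ and large $p$, the bound (7) is therefore at most $1/10$.

Place $B=\lfloor p/(qd+1)\rfloor$ independent blocks on disjoint coordinates, with $n$ steps each. Leftover steps offer only the zero context. Each block has a uniform sign and an LWE secret, replaced by zero in the exponentially unlikely event that $\|s\|_1>M$. Every realization is a valid instance.

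Suppose the policy's average regret on these instances is below $Bn\varepsilon/24$. Then it errs at a uniformly random block step with probability below $1/4$.

We build a distinguisher. It picks a random block and a random step in it. It generates the other blocks itself, and generates the chosen block by Lemma 4 with a random sign $\omega$, negating the feedback when the policy pulls $-x$. It accepts if the policy pulls $\omega x$ at the chosen step.

On uniform samples it accepts with probability exactly $1/2$. On LWE samples it accepts with probability at least $3/4-1/10-o(1)$. Its size is polynomial in $p$, and hence in $q$, with the problem parameters given as advice. The policy reads only polynomially many bits, so the continuous sampling can be done at polynomial precision with negligible error.

By LWE, this can happen for only finitely many $p$. For all large $p$, some instance therefore has
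$$R(T)\ge Bn\varepsilon/24\ge p\sqrt{n_0}/\mathrm{poly}(q).$$
Finally, $\Phi(H)\le p\sqrt{n_0}+\Phi(h)$. Taking the larger of this lower bound and that of Theorem 2 proves Theorem 3. ∎

**Lower bound in Corollary 1.** Repeat the argument with $\varepsilon=1$ and $n_0=\min\{T/p,\lambda\}$. The term $n\varepsilon^2$ in (7) is now absent. If $n_0\ge\Gamma$, we obtain $R(T)\ge\min\{T,p\lambda\}/\mathrm{poly}(q)$. If $n_0<\Gamma$, the same bound follows from (6). Combining it with (6) proves the claim. ∎
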